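\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Up}{\overline{\Upsilon}}
\newcommand{\nand}{\mathbin{\uparrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Insufficiency of groups of bounded derived length]{On the Insufficiency of Finite Groups of Bounded Derived Length for Entropic Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chan and Yeung showed that the entropic vectors obtained from finite groups generate the closed cone of all entropic vectors. Abelian groups do not suffice for this, because they obey the Ingleton inequality, but metabelian groups can already violate it. We prove that for every $d$, the finite groups whose Sylow subgroups have derived length at most $d$ do not suffice, once the number of random variables is large in terms of $d$. This covers metabelian groups, solvable groups of bounded derived length and linear groups of bounded degree. The obstruction is one family of linear inequalities, which Shannon entropy violates by an unbounded factor. We derive it from three facts about classes of finite groups closed under subgroups. A class that approximates all entropic vectors within a constant factor, in a sense that preserves functional dependencies, generates the whole cone. An extension of one insufficient class by another is insufficient. A class whose members do not involve some fixed finite group suffices if and only if its groups of prime power order do. In particular, solvable groups suffice if and only if groups of prime power order suffice. Whether they do, with no bound on the derived length, remains open.
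\end{abstract}

\maketitle

\section{Introduction}

Consider jointly distributed random variables $X_e$ with finite alphabets, indexed by a finite set $E$. Their {\it entropic vector} is the function $h(A)=H(X_e,\ e\in A)$ on the subsets $A\subseteq E$. Logarithms are in base $2$. The closure $\bar\Gamma_E^*$ of the set of entropic vectors is a convex cone, written $\bar\Gamma_n^*$ when $|E|=n$. The linear inequalities that hold on it are the information inequalities, and they govern the capacity regions of acyclic networks \cite{Y}.

Finite groups are a source of entropic vectors. Given subgroups $G_e$, $e\in E$, of a finite group $G$, put $G_A=\bigcap_{e\in A}G_e$ and $G_\emptyset=G$. If $g$ is uniform on $G$, the cosets $gG_e$ have the entropic vector
\[
h(A)=\log [G:G_A].
\]
We call it the vector of $(G,(G_e))$.

\begin{thm}\cite{CY}
The vectors of finite groups generate $\bar\Gamma_n^*$ as a closed convex cone, for every $n$.
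\end{thm}

The proof uses symmetric groups of large degree. One would like to know whether groups with a simpler structure can replace them.

\begin{defn}
A {\it class} will mean a non-empty family $\Xc$ of finite groups, closed under isomorphism and under taking subgroups. Let $\Up_E(\Xc)$ be the closed convex cone generated by the vectors of all $(G,(G_e)_{e\in E})$ with $G\in\Xc$. We call $\Xc$ {\it sufficient} if $\Up_E(\Xc)=\bar\Gamma_E^*$ for every finite set $E$, and {\it insufficient} otherwise.
\end{defn}

Thus $\Xc$ is sufficient exactly when every linear inequality that holds for its groups is an information inequality. Abelian groups are insufficient. Indeed, they satisfy the Ingleton inequality \cite{I,chan}
\begin{equation}\label{eq:ing}
|G_1||G_2||G_{34}||G_{123}||G_{124}|\ \geq\ |G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|,
\end{equation}
which fails in $S_5$ \cite{MTH}.

Thomas, Markin and Oggier \cite{TMO} proposed to classify finite groups by the entropic vectors they yield. They call $G$ {\it abelian representable for $n$} if the vector of any $n$ of its subgroups is also the vector of an abelian group. They proved that for $n=2$ this characterizes nilpotent groups, reduced the case of general $n$ to $p$-groups, and asked about the groups that behave like solvable ones. Paajanen \cite{P} showed that $p$-groups of class less than $p$ are abelian representable for all $n$. Craven \cite{Cr} proved (\ref{eq:ing}) for metacyclic groups. These classes are therefore insufficient as well. Khazaei \cite{K} has separated the abelian cone from the cone obtained from normal subgroups, and both of those cones obey (\ref{eq:ing}).

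This route ends early. The group $A_4\times A_4$ is metabelian and has abelian Sylow subgroups, yet it violates (\ref{eq:ing}) \cite{BN,Cr}. We know of no earlier proof that metabelian groups, or groups with abelian Sylow subgroups, are insufficient. We prove this for every bound on the derived length, using subgroups indexed by Boolean functions.

\begin{defn}\label{def:TMD}
Let $\Bc_k$ be the set of functions $\{0,1\}^k\to\{0,1\}$, and write $f\nand g=1-fg$. A function is {\it balanced} if it equals $1$ on exactly half of the points. For a real function $h$ on the subsets of $\Bc_k$, write $h(A\mid W)=h(A\cup W)-h(W)$, omit the braces around listed elements, and set
\begin{align*}
T(h)&=h(\Bc_k),\\
M(h)&=\text{the average of $h(f)$ over the balanced $f\in\Bc_k$},\\
D(h)&=h(0)+\sum_{f,g\in\Bc_k}h(f\nand g\mid f,g),
\end{align*}
where $0$ is the zero function.
\end{defn}

All three quantities are linear in $h$. For the vector of a group, $D(h)=0$ means that $G_0=G$ and $G_f\cap G_g\leq G_{f\nand g}$ for all $f,g$.

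\begin{thm}\label{thm:main}
There are an absolute constant $C$ and constants $c_1,c_2,\ldots\geq 1$ with the following property. Let $d,k\geq1$, and let $G$ be a finite group whose Sylow subgroups have derived length at most $d$. For any subgroups $G_f\leq G$, $f\in\Bc_k$, their vector $h$ satisfies
\begin{equation}\label{eq:main}
T(h)\ \leq\ c_d\left(Cd\,M(h)+C^dk\,D(h)\right).
\end{equation}
If $G$ is solvable, the factor $c_d$ can be omitted. For $k>c_dCd$, (\ref{eq:main}) is not an information inequality. Hence these groups form an insufficient class.
\end{thm}

The violation is easy to see. Let $x$ be uniform on $\{0,1\}^k$, and let $H_k$ be the entropic vector of the random variables $f(x)$, $f\in\Bc_k$. Then
\begin{equation}\label{eq:shannon}
T(H_k)=k,\qquad M(H_k)=1,\qquad D(H_k)=0.
\end{equation}
So the ratio of the two sides of (\ref{eq:main}) tends to infinity with $k$. A similar example is the symmetric group on $\{0,1\}^k$, with $G_f$ the stabilizer of $f$. It has $D=0$, $M\leq 2^k$ and $T=\log (2^k)!\geq (k-2)2^k$.

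The results of this paper are arranged as follows.
\begin{itemize}
\item
Shannon entropy is the only symmetric polymatroid on Boolean functions that respects their dependencies and makes the coordinates independent bits (Section \ref{sec:boolean}). Consequently every insufficient class obeys an inequality of one particular shape (Section \ref{sec:contraction}).
\item
Groups built from $d$ layers of a fixed insufficient class satisfy an inequality like (\ref{eq:main}) (Section \ref{sec:ext}). Hence insufficiency is preserved by finite unions and by extensions, and it always comes with an unbounded gap.
\item
For groups that do not involve a fixed finite group, sufficiency reduces to the Sylow subgroups (Section \ref{sec:sylow}). This gives Theorem \ref{thm:main}. It also shows that solvable groups are sufficient if and only if groups of prime power order are, which parallels the reduction to $p$-groups in \cite{TMO}.
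\end{itemize}

Section \ref{sec:boolean} is in the spirit of the characterization by Acz\'el, Forte and Ng \cite{AFN} of the additive and subadditive entropies. We need a version for dyadic distributions only, and we prove it directly by the usual method of typical sequences. Unbounded gaps between linear and non-linear codes were obtained, by a different amplification, by Blasiak, Kleinberg and Lubetzky \cite{BKL}. Section \ref{sec:sylow} relies on known bounds for the orders of primitive groups \cite{BCP,Pa,W}.

We do not decide whether solvable groups of unbounded derived length are sufficient. We have not computed the constant $C$, and we make no claim about small numbers of variables.

\section{Boolean Polymatroids and Shannon Entropy}
\label{sec:boolean}

The aim of this section is to recognize the vectors $H_k$ from a few of their properties.

A {\it polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. Every element of $\bar\Gamma_E^*$ is one. We write
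\[
I(A;A'\mid W)=h(A\mid W)-h(A\mid A'\cup W).
\]
This quantity is non-negative, symmetric in $A$ and $A'$, and increasing in each of them. Chain rules hold as they do for entropy.

Let $x_1,\ldots,x_k\in\Bc_k$ be the coordinate functions, and let $V_j=\{x_1,\ldots,x_j\}$, with $V_0=\emptyset$. For $A\subseteq\Bc_k$, let $\langle A\rangle$ be the set of all Boolean functions of the members of $A$, constants included. We say that $A$ {\it determines} the subsets of $\langle A\rangle$.

A permutation $\sigma$ of the $2^k$ points of $\{0,1\}^k$ acts on $\Bc_k$ by $f\mapsto f\circ\sigma$. Let $\bar h(A)$ be the average of $h(A\circ\sigma)$ over all $\sigma$, and call $h$ {\it symmetric} if $h=\bar h$. The functionals $T$, $M$ and $D$ take the same values at $h$ and at $\bar h$. Define the {\it slopes} of $h$ by
\[
s_j(h)=\bar h(x_{j+1}\mid V_j),\qquad 0\leq j<k.
\]

\begin{lem}\label{lem:basic}
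Let $h$ be a polymatroid on $\Bc_k$.
\begin{enumerate}
\item For every $A\subseteq\Bc_k$ we have $h(\langle A\rangle\mid A)\leq D(h)$.
\item We have $M(h)=s_0(h)\geq s_1(h)\geq\cdots\geq s_{k-1}(h)\geq0$, and
\[
\sum_{j<k}s_j(h)\ \leq\ T(h)\ \leq\ \sum_{j<k}s_j(h)+D(h).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Every Boolean function is obtained from its arguments and from $0$ by repeated use of $\nand$. We can therefore list the elements of $\langle A\rangle\setminus A$ so that each is either $0$, or $f\nand g$ with $f$ and $g$ in $A$ or earlier in the list. Expand $h(\langle A\rangle\mid A)$ along the list by the chain rule. Each summand is at most the corresponding term of $D(h)$, and no term is used twice. This proves (1).

As $\sigma$ varies, $x_1\circ\sigma$ runs uniformly over the balanced functions, so $s_0=M$. By submodularity and symmetry, $s_{j+1}\leq\bar h(x_{j+2}\mid V_j)=s_j$. Finally, the slopes add up to $\bar h(V_k)$, and (1) applies to $\bar h$ and $\langle V_k\rangle=\Bc_k$.
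\end{proof}

We regard $\Bc_k$ as a subset of $\Bc_{k+1}$, and let $\Bc_\infty$ be the union. Probabilities refer to independent uniform bits $x_1,x_2,\ldots$

\begin{defn}
A function $h$ on the finite subsets of $\Bc_\infty$ is {\it free} if, for every $k$, its restriction to $\Bc_k$ is a symmetric polymatroid with $D=0$ and $h(V_k)=k$.
\end{defn}

A free function has the following properties.
\begin{enumerate}
\item[(a)] If $A$ determines $A'$, then $h(A'\mid A)=0$. This is Lemma \ref{lem:basic}.
\item[(b)] Two tuples of functions with the same joint distribution have the same value of $h$. Indeed, their fibers in a large cube have equal sizes, so some $\sigma$ carries one tuple to the other. In particular, any $t$ independent balanced functions have value $t$.
\item[(c)] $h$ is additive on sets that depend on disjoint sets of coordinates. Indeed, if $V$ and $V'$ are disjoint sets of coordinates determining $A$ and $A'$, then $I(A;A')\leq I(V;V')=0$ by (a) and (b).
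\end{enumerate}

We next show that an unlikely event has a small value.

\begin{lem}\label{lem:sparse}
Let $h$ be free and $f\in\Bc_\infty$. Then $h(f)\leq1$. If $P(f=1)\leq 2^{-t}$ for an integer $t\geq2$, then $h(f)\leq\eta_t$, where $\eta_t=t\,2^{2-t}$.
\end{lem}

\begin{proof}
Sums of Boolean functions are taken modulo $2$. Let $z$ be a coordinate on which $f$ does not depend. Then $f+z$ is balanced, so
\[
h(f)=h(f\mid z)=h(f+z\mid z)\leq h(f+z)=1.
\]

{\bf Claim 1.} {\it We have $h(x_1x_2\cdots x_t\mid V_{t-1})=2^{1-t}$.}

Put $V=V_{t-1}$. For each $c\in\{0,1\}^{t-1}$, choose a different coordinate $z_c$ outside $V$. Let $y_c$ equal $z_c$ when $(x_1,\ldots,x_{t-1})=c$, and $0$ otherwise. Complementing some of the $x_i$ does not change $\langle V\rangle$. So, by (a) and (b), $h(y_c\mid V)$ equals $h(x_1\cdots x_t\mid V)$ for every $c$. Moreover,
\[
I\big(y_c;\{y_{c'}\}_{c'\neq c}\mid V\big)\leq I\big(z_c;\{z_{c'}\}_{c'\neq c}\mid V\big)=0,
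\]
and hence $h(\{y_c\}_c\mid V)=\sum_c h(y_c\mid V)$. On the other hand, let $y=\sum_cy_c$. The sets $V\cup\{y_c\}_c$ and $V\cup\{y\}$ determine each other, and the second consists of $t$ independent balanced functions. Thus $h(\{y_c\}_c\mid V)=1$, and the claim follows.

{\bf Claim 2.} {\it If $P(g=1)=2^{-t}$, then $h(g)\leq t\,2^{1-t}$.}

By (b) we may take $g=x_1\cdots x_t$. Put $U_i=V_t\setminus\{x_i\}$. Since $h(x_i\mid V_{i-1})=h(x_i\mid U_i)=1$ and $V_{i-1}\subseteq U_i$, we have
\[
I(g;x_i\mid V_{i-1})=1-h(x_i\mid V_{i-1}\cup\{g\})\leq 1-h(x_i\mid U_i\cup\{g\})=h(g\mid U_i).
\]
The left sides add up to $I(g;V_t)=h(g)$. Each right side is $2^{1-t}$, by Claim 1 and symmetry. This proves the claim.

Now let $P(f=1)\leq2^{-t}$. Using further coordinates, split the event $f=1$ into two halves $S$ and $S'$ of equal probability. Choose an event $R$, disjoint from both, with $P(R)=2^{-t}-P(S)$. Then $f$ is the sum of the indicators of $S\cup R$ and $S'\cup R$, and Claim 2 applies to each of them.
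\end{proof}

\begin{thm}\label{thm:rigid}
If $h$ is free, then its restriction to $\Bc_k$ is $H_k$, for every $k$.
\end{thm}

\begin{proof}
Fix $A\subseteq\Bc_k$, $\delta>0$ and $t\geq2$, and write $\alpha=H_k(A)$. Let $A^m$ be the union of $m$ copies of $A$, placed on consecutive disjoint blocks of $k$ coordinates. By (b) and (c), $h(A^m)=m\,h(A)$.

By the weak law of large numbers, for large $m$ there is a set of {\it typical} values of $A^m$ with two properties. Its total probability is at least $1-2^{-t}$, and each typical value has probability between $2^{-m(\alpha+\delta)}$ and $2^{-m(\alpha-\delta)}$. Let $e$ be the indicator of the event that the value is not typical, and put
\[
F=\{e\}\cup\{ex_i: 1\leq i\leq km\}.
\]
Lemma \ref{lem:sparse} gives $h(F)\leq1+km\eta_t$. The values of the functions in $F$ tell us whether $e=1$, and in that case they give all $km$ coordinates.

There are at most $2^{m(\alpha+\delta)}$ typical values, and we number them in binary. Then $A^m$ is determined by $F$ together with at most $m(\alpha+\delta)+1$ further Boolean functions. Each of these has value at most $1$, so
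\[
m\,h(A)\leq m(\alpha+\delta)+2+km\eta_t.
\]

Each typical value is taken at no more than $2^{m(k-\alpha+\delta)}$ points of $\{0,1\}^{km}$, and we number the points of each such fiber in binary. Then $V_{km}$ is determined by $A^m$, $F$ and at most $m(k-\alpha+\delta)+1$ further functions. So
\[
km\leq m\,h(A)+m(k-\alpha+\delta)+2+km\eta_t.
\]
Dividing by $m$ and letting $m\to\infty$, we obtain $|h(A)-\alpha|\leq\delta+k\eta_t$. Now let $\delta\to0$ and $t\to\infty$.
\end{proof}

\section{Entropic Vectors of an Insufficient Class}
\label{sec:contraction}

In this section we turn the failure of sufficiency, wherever it occurs, into a decay of the slopes.

Note first that the cones $\Up_E(\Yc)$ of a class $\Yc$ are closed under {\it substitution}. That is, if $h\in\Up_E(\Yc)$ and a subset $\phi(e)\subseteq E$ is given for each $e\in E'$, then
\[
A\longmapsto h\Big(\bigcup_{e\in A}\phi(e)\Big)
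\]
lies in $\Up_{E'}(\Yc)$. For the vector of a group, this amounts to using the subgroups $G_{\phi(e)}$. The general case follows because the operation is linear. Restriction and relabeling are special cases. By convexity, $\Up_{\Bc_k}(\Yc)$ is therefore also closed under $h\mapsto\bar h$.

\begin{pro}\label{pro:contract}
Let $\Yc$ be an insufficient class. There are an integer $r\geq2$ and reals $0<\theta<1$ and $\lambda>0$ such that every $h\in\Up_{\Bc_r}(\Yc)$ satisfies
\begin{equation}\label{eq:contract}
s_{r-1}(h)\leq\theta\,s_0(h)+\lambda\,D(h).
\end{equation}
\end{pro}

\begin{proof}
Let $\Sigma_r$ be the set of symmetric $h\in\Up_{\Bc_r}(\Yc)$ with $D(h)=0$ and all slopes equal to $1$. It is closed, and it is bounded because $T=r$ on it. Restriction maps $\Sigma_{r+1}$ into $\Sigma_r$.

Suppose that no $\Sigma_r$ is empty. An inverse limit of non-empty compact sets is non-empty, so there is a free function whose restrictions lie in the sets $\Sigma_r$. By Theorem \ref{thm:rigid}, $H_r\in\Up_{\Bc_r}(\Yc)$ for every $r$.

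Consider random variables $X_e$, $e\in E$, whose joint probabilities are multiples of $2^{-r}$. They can be realized as functions of a uniform point of $\{0,1\}^r$. Let $\phi(e)\subseteq\Bc_r$ consist of the indicators of the values of $X_e$. Substitution in $H_r$ shows that their entropic vector lies in $\Up_E(\Yc)$. Such distributions are dense among those on a given finite alphabet, and entropy is continuous. So $\Yc$ is sufficient, a contradiction.

We may thus fix $r\geq2$ with $\Sigma_r$ empty. Let $Q$ be the compact set of symmetric $h\in\Up_{\Bc_r}(\Yc)$ with $T(h)=1$, and let $Q_0$ be its subset where $D=0$. On $Q_0$, Lemma \ref{lem:basic} gives $s_0\geq1/r$ and $s_{r-1}\leq s_0$. If $s_{r-1}(h)=s_0(h)$, then $h/s_0(h)$ would lie in $\Sigma_r$. So, by compactness, there is $\theta\in(0,1)$ with $s_{r-1}<\theta s_0$ throughout $Q_0$.

The subset of $Q$ where $s_{r-1}\geq\theta s_0$ is compact and disjoint from $Q_0$. On it, $D\geq1/\lambda$ for some $\lambda>0$, while $s_{r-1}\leq T=1$. Hence (\ref{eq:contract}) holds on $Q$. For a general $h\neq0$, apply this to $\bar h/T(h)$.
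\end{proof}

\section{Entropic Vectors of Group Extensions}
\label{sec:ext}

We now pass from one layer to several. The difficulty is that the image of an intersection in a quotient group may be smaller than the intersection of the images. The next lemma bounds the discrepancy by the entropy of the kernel.

\begin{lem}\label{lem:quot}
Let $N$ be a normal subgroup of a finite group $G$, and let $G_e\leq G$ for $e\in E$. Let $h$, $a$ and $q$ be the vectors of
\[
(G,(G_e)),\qquad (N,(N\cap G_e)),\qquad (G/N,(G_eN/N)),
\]
respectively. Then for every $A\subseteq E$,
\[
0\leq h(A)-q(A)\leq\sum_{e\in A}a(e).
\]
\end{lem}

\begin{proof}
Let $L=\bigcap_{e\in A}G_eN$. Then $G_A\leq L$ and $h(A)-q(A)=\log[L:G_A]$. Since $L\leq G_eN$ for each $e\in A$,
\[
[L:G_A]\leq\prod_{e\in A}[L:L\cap G_e]\leq\prod_{e\in A}[G_eN:G_e]=\prod_{e\in A}[N:N\cap G_e].\qedhere
\]
\end{proof}

This error can be as large as the entropies being compared. The point of the following proof is that conditioning on more and more coordinates removes it, one layer after another, from the bottom of the series upwards.

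\begin{thm}\label{thm:layers}
Let $\Yc$ be an insufficient class. There is a constant $C=C(\Yc)$ with the following property. Let $d,k\geq1$, and let $G$ have a subnormal series
\[
G=N_0\trianglerighteq N_1\trianglerighteq\cdots\trianglerighteq N_d=\{1\}
\]
with every $N_i/N_{i+1}$ in $\Yc$. For any subgroups $G_f\leq G$, $f\in\Bc_k$, their vector $h$ satisfies
\begin{equation}\label{eq:layers}
T(h)\leq Cd\,M(h)+C^dk\,D(h).
\end{equation}
\end{thm}

\begin{proof}
Take $r,\theta,\lambda$ from Proposition \ref{pro:contract}. Write $M=M(h)$ and $D=D(h)$. Let $a_i$ be the vector of $(N_i,(N_i\cap G_f))$, so that $a_0=h$ and $a_d=0$. Then
\[
a_i(A\mid W)=\log[N_i\cap G_W:N_i\cap G_W\cap G_A]\leq h(A\mid W).
\]
In particular, $D(a_i)\leq D$ and $M(a_i)\leq M$. Put $s_{i,j}=s_j(a_i)$.

{\bf Claim 1.} {\it There is $\mu>0$, depending only on $\Yc$, such that}
\begin{equation}\label{eq:rec}
s_{i,j+r-1}\leq\theta\,s_{i,j}+\mu\,s_{i+1,j}+\mu D\qquad(0\leq i<d,\ \ 0\leq j\leq k-r).
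\end{equation}

Fix $i$ and $j$. For $f\in\Bc_r$, let $f'=f(x_{j+1},\ldots,x_{j+r})\in\Bc_k$, and for $A\subseteq\Bc_r$ let $A'=\{f':f\in A\}$. Define a polymatroid on $\Bc_r$ by
\[
g(A)=\bar a_i(A'\mid V_j).
\]
A permutation of $\{0,1\}^r$, applied to the coordinates $j+1,\ldots,j+r$, fixes $x_1,\ldots,x_j$. Hence $g$ is symmetric, and
\[
s_0(g)=s_{i,j},\qquad s_{r-1}(g)=s_{i,j+r-1}.
\]
Comparing term by term, we also have $D(g)\leq D(\bar a_i)\leq D$.

Let $\sigma$ be a permutation of $\{0,1\}^k$, and put $W=V_j\circ\sigma$. Apply Lemma \ref{lem:quot} to the group $N_i\cap G_W$, its normal subgroup $N_{i+1}\cap G_W$, and the subgroups $N_i\cap G_W\cap G_{f'\circ\sigma}$ for $f\in\Bc_r$. The quotient embeds in $N_i/N_{i+1}$, so it belongs to $\Yc$. We obtain $q_\sigma\in\Up_{\Bc_r}(\Yc)$ with
\[
0\leq a_i(A'\circ\sigma\mid W)-q_\sigma(A)\leq\sum_{f\in\Bc_r}a_{i+1}(f'\circ\sigma\mid W)
\]
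for all $A\subseteq\Bc_r$. Let $q\in\Up_{\Bc_r}(\Yc)$ be the average of the $q_\sigma$. Averaging the last display gives
\[
|g(A)-q(A)|\leq\sum_{f\in\Bc_r}\bar a_{i+1}(f'\mid V_j).
\]
Since $V_{j+r}$ determines $f'$, both parts of Lemma \ref{lem:basic} give
\[
\bar a_{i+1}(f'\mid V_j)\leq\bar a_{i+1}(V_{j+r}\mid V_j)+D\leq r\,s_{i+1,j}+D.
\]
Thus every coordinate of $g-q$ has absolute value at most $r|\Bc_r|(s_{i+1,j}+D)$.

Consider the linear functional $\Phi(u)=\theta s_0(u)+\lambda D(u)-s_{r-1}(u)$ on set functions $u$ on $\Bc_r$. Let $\|\Phi\|$ be the sum of the absolute values of its coefficients. Proposition \ref{pro:contract} says that $\Phi(q)\geq0$. Therefore
\[
\theta s_{i,j}+\lambda D-s_{i,j+r-1}\ \geq\ \Phi(g)\ \geq\ -\|\Phi\|\,r|\Bc_r|\,(s_{i+1,j}+D).
\]
This is (\ref{eq:rec}), with $\mu=\lambda+\|\Phi\|\,r|\Bc_r|$.

Now put $\tau=(1+\theta)/2<1$ and $\rho=2+2\mu/(1-\theta)$.

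{\bf Claim 2.} {\it For $0\leq j<k$ and $t=\lfloor j/(r-1)\rfloor$, we have}
\[
s_{0,j}\leq\tau^t\rho^dM+\rho^{d+1}D.
\]

Let $b_j=\sum_{i=0}^{d-1}\rho^is_{i,j}$. This sequence is non-increasing in $j$. Since $\rho\geq2$, we have $\sum_{i<d}\rho^i\leq\rho^d$, and so $b_0\leq\rho^dM$. Multiply (\ref{eq:rec}) by $\rho^i$ and add over $i$. As $s_{d,j}=0$, we obtain, for $0\leq j\leq k-r$,
\[
b_{j+r-1}\leq\Big(\theta+\frac{\mu}{\rho}\Big)b_j+\mu\rho^dD\leq\tau\,b_j+\mu\rho^dD.
\]
Iterating $t$ times from $j=0$ gives
\[
s_{0,j}\leq b_j\leq b_{t(r-1)}\leq\tau^t\rho^dM+\frac{\mu}{1-\tau}\,\rho^dD.
\]
The claim follows, because $\mu/(1-\tau)\leq\rho$.

To finish, choose a positive integer $\nu$ with $\tau^\nu\rho\leq1$. Each value of $t$ corresponds to at most $r-1$ values of $j$. When $t<\nu d$, we use $s_{0,j}\leq M$. When $t\geq\nu d$, Claim 2 gives $s_{0,j}\leq\tau^{t-\nu d}M+\rho^{d+1}D$. By Lemma \ref{lem:basic},
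\[
T(h)\leq\sum_{j<k}s_{0,j}+D\leq(r-1)\Big(\nu d+\frac1{1-\tau}\Big)M+(k\rho^{d+1}+1)D.
\]
So (\ref{eq:layers}) holds with $C$ the larger of $(r-1)(\nu+1/(1-\tau))$ and $2\rho^2$.
\end{proof}

The case $d=1$ already shows that there is no middle ground between sufficiency and an unbounded gap.

\begin{cor}\label{cor:gap}
The following are equivalent for a class $\Xc$.
\begin{enumerate}
\item $\Xc$ is sufficient.
\item There is $R>0$ such that, for every finite $E$ and every entropic vector $g$ on $E$, some $h\in\Up_E(\Xc)$ satisfies $h(E)\geq g(E)/R$ and $h(A\mid W)\leq g(A\mid W)$ for all $A,W\subseteq E$.
\item For every $R>0$ there are $k$ and $h\in\Up_{\Bc_k}(\Xc)$ with $D(h)=0$ and $T(h)>R\,M(h)$.
\end{enumerate}
\end{cor}

\begin{proof}
If (1) holds, take $h=g$ in (2). If (2) holds, apply it to $g=H_k$. By (\ref{eq:shannon}) we obtain $D(h)=0$, $M(h)\leq1$ and $T(h)\geq k/R$, and letting $k$ grow gives (3). If (1) fails, then (\ref{eq:layers}) with $d=1$ holds for the groups in $\Xc$. Being linear, it holds on $\Up_{\Bc_k}(\Xc)$, so (3) fails.
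\end{proof}

\begin{cor}\label{cor:ext}
Let $\Xc$ and $\Yc$ be insufficient classes. Then $\Xc\cup\Yc$ is insufficient. So is the class of groups $G$ having a normal subgroup $N\in\Xc$ with $G/N\in\Yc$.
\end{cor}

\begin{proof}
The groups in $\Xc\cup\Yc$ satisfy (\ref{eq:layers}) with $d=1$ and the larger of the two constants. For large $k$, $H_k$ violates this inequality. Hence $\Xc\cup\Yc$ is insufficient. Now apply Theorem \ref{thm:layers} to $\Xc\cup\Yc$ with $d=2$, and use $H_k$ again.
\end{proof}

Let $\Ic$ be the class of groups in which all quadruples of subgroups satisfy (\ref{eq:ing}). It is insufficient. It contains every group that is abelian representable for $n=4$, and in particular every abelian group.

\begin{cor}\label{cor:solv}
For every $d$, the groups having a subnormal series of length $d$ with factors in $\Ic$ satisfy (\ref{eq:layers}) with the absolute constant $C(\Ic)$. Hence they form an insufficient class. In particular, the solvable groups of derived length at most $d$ are insufficient.
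\end{cor}

\begin{proof}
This follows from Theorem \ref{thm:layers} and (\ref{eq:shannon}).
\end{proof}

\section{Reduction to Sylow Subgroups}
\label{sec:sylow}

By Corollary \ref{cor:gap}, a comparison between two classes may lose a constant factor. We use this freedom to replace a group by its Sylow subgroups.

A group {\it involves} $F$ if $F$ is isomorphic to a quotient of one of its subgroups. We need the following bounds. The second is stated in a form that uses the classification of finite simple groups.

\begin{thm}\label{thm:prim}
Let $L$ be a primitive permutation group of degree $n$.
\begin{enumerate}
\item \cite{Pa,W} If $L$ is solvable, then $|L|\leq n^{13/4}$.
\item \cite{BCP} If $L$ does not involve the alternating group $A_m$, then $|L|\leq n^{c(m)}$, where $c(m)\geq1$ depends only on $m$.
\end{enumerate}
\end{thm}

\begin{lem}\label{lem:sylow}
Let $G$ be a finite group that does not involve $A_m$, and put $c=c(m)$. If $G$ is solvable, we may instead put $c=13/4$. Let $h$ be the vector of $(G,(G_e)_{e\in E})$. For each prime $p$ dividing $|G|$, choose a Sylow $p$-subgroup $P_p$, and let $h_p$ be the vector of $(P_p,(P_p\cap G_e))$. Then $\ell=\sum_ph_p$ satisfies
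\[
\ell(A)\geq h(A),\qquad\ell(A\mid W)\leq c\,h(A\mid W)
\]
for all $A,W\subseteq E$.
\end{lem}

\begin{proof}
The order of $P_p\cap G_A$ divides the $p$-part of $|G_A|$. So $[P_p:P_p\cap G_A]$ is at least the $p$-part of $[G:G_A]$. Multiplying over $p$ gives the first inequality.

For the second, it is enough to show that
\begin{equation}\label{eq:sylow}
\prod_p[P_p\cap U:P_p\cap K]\leq[U:K]^c\qquad\text{for all }K\leq U\leq G,
\end{equation}
and then to take $U=G_W$ and $K=G_{A\cup W}$. Both sides are multiplicative along chains of subgroups. We may therefore assume that $K$ is maximal in $U$.

Let $K_0$ be the kernel of the action of $U$ on the cosets of $K$. The group $(P_p\cap U)/(P_p\cap K_0)$ is a $p$-group that embeds in $U/K_0$. Since $K_0\leq K$, the index $[P_p\cap U:P_p\cap K]$ is at most the $p$-part of $|U/K_0|$. The left side of (\ref{eq:sylow}) is thus at most $|U/K_0|$. Now $U/K_0$ is primitive of degree $[U:K]$ and is involved in $G$, so Theorem \ref{thm:prim} applies.
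\end{proof}

\begin{pro}\label{pro:transfer}
Let $G$ and $c$ be as in Lemma \ref{lem:sylow}, and let $k\geq1$ and $\alpha,\beta\geq0$. Suppose that $T\leq\alpha M+\beta D$ holds for all vectors on $\Bc_k$ of the Sylow subgroups of $G$. Then $T\leq c(\alpha M+\beta D)$ holds for all vectors of $G$ on $\Bc_k$.
\end{pro}

\begin{proof}
Both $M$ and $D$ are non-negative combinations of terms $h(A\mid W)$. With $\ell$ as in Lemma \ref{lem:sylow}, we therefore have
\[
T(h)\leq T(\ell)\leq\alpha M(\ell)+\beta D(\ell)\leq c\big(\alpha M(h)+\beta D(h)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C_0=C(\Ic)$. By Corollary \ref{cor:solv}, the Sylow subgroups of $G$ satisfy $T\leq C_0dM+C_0^dkD$.

A Sylow $2$-subgroup of $S_{2^{d+1}}$ is the $(d+1)$-fold iterated wreath product of groups of order $2$, and has derived length $d+1$. It embeds in $A_m$ for $m=2^{d+1}+2$. A $2$-group involved in $G$ is involved in a Sylow $2$-subgroup of $G$. Hence $G$ does not involve $A_m$.

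Proposition \ref{pro:transfer} now gives (\ref{eq:main}), with $c_d=c(m)$ and $C=4C_0$. If $G$ is solvable, it gives the factor $13/4$ in place of $c_d$, and this factor is absorbed by our choice of $C$. The remaining assertions follow from (\ref{eq:shannon}).
\end{proof}

The theorem also covers the Ingleton-violating family $PGL_2(q)$ of \cite{MTH}, and its analogues of any fixed degree.

\begin{cor}
Fix $t$. The groups involved in finite direct products of groups $GL_t(q)$, where the prime power $q$ may vary from factor to factor, form an insufficient class.
\end{cor}

\begin{proof}
Let $P$ be a $p$-subgroup of $GL_t(q)$. If $p$ divides $q$, then $P$ is conjugate to a group of unitriangular matrices, so its derived length is at most $\lceil\log t\rceil$. Otherwise $P$ is monomial over the algebraic closure. It is then an extension of an abelian group by a $p$-subgroup of $S_t$, so its derived length is at most $1+\log t$. A bound on the derived length of Sylow subgroups passes to direct products, subgroups and quotients, so Theorem \ref{thm:main} applies.
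\end{proof}

Finally, we drop the bound on the derived length.

\begin{thm}\label{thm:reduce}
Let $F$ be a finite group, and let $\Xc$ be a class no member of which involves $F$. Then $\Xc$ is sufficient if and only if the groups of prime power order in $\Xc$ form a sufficient class.
\end{thm}

\begin{proof}
The group $F$ embeds in some $A_m$, so no member of $\Xc$ involves $A_m$. Suppose that the groups of prime power order in $\Xc$ are insufficient. By Theorem \ref{thm:layers} they satisfy $T\leq CM+CkD$, for some $C$ and all $k$. By Proposition \ref{pro:transfer}, every group in $\Xc$ satisfies $T\leq c(m)(CM+CkD)$. For $k>c(m)C$ this fails for $H_k$, so $\Xc$ is insufficient. The converse is clear.
\end{proof}

\begin{cor}
The following are equivalent.
\begin{enumerate}
\item The groups of prime power order are sufficient.
\item The nilpotent groups are sufficient.
\item The solvable groups are sufficient.
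\item For some finite group $F$, the groups that do not involve $F$ are sufficient.
\end{enumerate}
\end{cor}

\begin{proof}
The first three classes are nested, and solvable groups do not involve $A_5$. So each statement implies the next. Theorem \ref{thm:reduce} shows that (4) implies (1).
\end{proof}

\section{Conclusions}

We have shown that the theorem of Chan and Yeung cannot be restricted to groups whose Sylow subgroups have bounded derived length. Nor can it be restricted to groups made of boundedly many layers that are abelian representable for $n=4$. In each case an inequality of the form $T\leq\alpha M+\beta_kD$, with $\alpha$ independent of $k$, separates the class from Shannon entropy.

For classes that do not involve some fixed finite group, one question remains. Is $T/M$ bounded, uniformly in $k$, on the non-zero vectors with $D=0$ in the closed cone generated by all groups of prime power order? If it is, then every sufficient class involves all finite groups, and symmetric groups are essentially unavoidable. If it is not, then every information inequality can be tested on groups of prime power order. Our argument bounds the ratio by a constant times the derived length, and does not settle this.

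Other questions concern intermediate classes and small cases. Are the groups of a fixed exponent insufficient, or more generally the groups satisfying a fixed law? Does each increase of the derived length enlarge the cone for some number of variables? Our inequalities involve $2^{2^k}$ subgroups, with $k$ not computed. What is the least number of variables for which metabelian groups fail to generate $\bar\Gamma_n^*$?

\begin{thebibliography}{99}

\bibitem{AFN} J. Acz\'el, B. Forte and C. T. Ng, Why the Shannon and Hartley entropies are `natural', {\it Adv. Appl. Probab.} 6 (1974), 131--146.

\bibitem{BCP} L. Babai, P. J. Cameron and P. P. P\'alfy, On the orders of primitive groups with restricted nonabelian composition factors, {\it J. Algebra} 79 (1982), 161--168.

\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, {\it Proc. IEEE Symposium on Foundations of Computer Science}, 2011.

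\bibitem{BN} N. Boston and T.-T. Nan, Large violations of the Ingleton inequality, {\it Proc. 50th Allerton Conference on Communication, Control, and Computing}, 2012.

\bibitem{chan} T. H. Chan, Group characterizable entropy functions, {\it Proc. IEEE International Symposium on Information Theory}, 2007.

\bibitem{CY} T. H. Chan and R. W. Yeung, On a relation between information inequalities and group theory, {\it IEEE Trans. Inform. Theory} 48 (2002), 1992--1995.

\bibitem{Cr} D. A. Craven, The Ingleton inequality holds for metacyclic groups and fails for supersoluble groups, arXiv:2505.22565.

\bibitem{I} A. W. Ingleton, Representation of matroids, in {\it Combinatorial Mathematics and its Applications}, Academic Press, 1971, 149--167.

\bibitem{K} S. Khazaei, Separating Abelian and homomorphic entropy cones, arXiv:2608.09543.

\bibitem{MTH} W. Mao, M. Thill and B. Hassibi, On the Ingleton-violations in finite groups, arXiv:1202.5599.

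\bibitem{P} P. Paajanen, Finite $p$-groups, entropy vectors and the Ingleton inequality for nilpotent groups, arXiv:1308.2069.

\bibitem{Pa} P. P. P\'alfy, A polynomial bound for the orders of primitive solvable groups, {\it J. Algebra} 77 (1982), 127--137.

\bibitem{TMO} E. K. Thomas, N. Markin and F. Oggier, On abelian group representability of finite groups, arXiv:1212.1298.

\bibitem{W} T. R. Wolf, Solvable and nilpotent subgroups of $GL(n,q^m)$, {\it Canad. J. Math.} 34 (1982), 1097--1111.

\bibitem{Y} R. W. Yeung, {\it Information Theory and Network Coding}, Springer, 2008.

\end{thebibliography}

\end{document}
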